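# Finding a most probable sequence of rotations is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**— Estimating a time-varying orientation from noisy direction measurements leads to an optimization problem over a chain of rotation matrices. Saunderson, Parrilo and Willsky proposed a semidefinite relaxation for this filtering problem and observed that it is often exact. We ask whether any efficient method can always solve it.

We show that the problem is NP-hard in every fixed dimension $d\ge 2$, even with unit transition weights and observations from a certain fixed finite set. It is NP-hard even to locate an optimal sequence to within $45^\circ$ at every time. Under the exponential time hypothesis, computing the optimal value to accuracy $\epsilon$, in time polynomial in the length of the chain, costs a positive power of $1/\epsilon$. Dynamic programming on a grid matches this up to the exponent. These are worst-case results: after a Gaussian perturbation of the data, the grid method locates the optimum with high probability.

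## I. INTRODUCTION

Tracking the attitude of a spacecraft, or the phase of an oscillator, means estimating a sequence of elements of

$$SO(d)=\{R\in\mathbb R^{d\times d}: R^TR=I,\ \det R=1\}.$$

In a basic hidden Markov model for this task [1, Section IV-A], the transition density is proportional to $\exp(w_t\operatorname{tr}(R[t]^TR[t+1]))$ with $w_t>0$. At each time one observes the rotated images of $k$ known unit vectors, with von Mises-Fisher noise of concentration $\kappa$. A most probable sequence solves the *filtering problem*

$$\max_{R[0],\dots,R[T]\in SO(d)}\ \sum_{t=0}^{T-1}w_t\operatorname{tr}(R[t]^TR[t+1])+\sum_{t=0}^T\langle A_t,R[t]\rangle. \tag{1}$$

Here $A_t=\kappa Y[t]X[t]^T$, and the columns of $X[t]$ and $Y[t]$ are the known and the observed vectors.

Saunderson, Parrilo and Willsky [1] give exact semidefinite programs for two neighbors of (1). One is estimation for a body spinning at a constant unknown rate about a known axis. The other is optimization of linear functions of relative rotations on a tree. The graph of (1) is a path together with one vertex joined to all the others. On this graph their relaxation is often, but not always, exact in their experiments.

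One might expect a better method to exist. The corresponding problem is solved by the Viterbi algorithm when the state space is finite, and by Kalman smoothing when the model is linear and Gaussian. Total variation denoising of circle-valued signals with an $L^1$ data term has an exact polynomial-time algorithm [2], and unweighted rotation averaging on a cycle has a closed-form solution [3]. For $d=2$, problem (1) is also studied, through relaxations, as Tikhonov regularization of circle-valued signals [4] and as denoising of samples modulo one [5]. We show that, unless P = NP, it has no efficient exact method.

### A. Hardness with finitely many observation values

The *angle* between two rotations $R,R'$ is the largest angle between $Rx$ and $R'x$ over unit vectors $x$.

**Theorem 1:** For every $d\ge2$ there is a finite set $\mathcal A_d\subset\mathbb Q^{d\times d}$ such that the following tasks are NP-hard for instances of (1) with all $w_t=1$ and all $A_t\in\mathcal A_d$:

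1. deciding whether the optimal value is at least a given rational number, written in binary;
2. finding a sequence that is within $45^\circ$, at every time, of some optimal sequence.

The second task involves no large or precise numbers, since its input is a word over a fixed alphabet. It also comes from a single hidden Markov model. Take $k=2d$, $X[t]=[I\ \ I]$ and $\kappa$ a large constant. Then each column of each $A/\kappa$ with $A\in\mathcal A_d$ is a sum of two unit vectors.

Quadratic optimization over planar rotations is known to be NP-hard on general graphs [6]. Hardness results for problems with one matrix variable, such as [7], let the dimension grow. The closest results we know for sparse problems are subset sum reductions for constrained polynomial optimization of bounded treewidth [8] and for power flow feasibility on trees [9].

We borrow from [8] the idea of carrying a running sum in continuous variables. There, constraints impose the additions and the binary choices, and the coefficients hold the integers. In Theorem 1 there is one fixed interaction between neighbors, no side constraint, and a finite list of coefficients. We make the subset sum instance appear as a small correction to the optimal value, in the spirit of the perturbation gadgets of Hamiltonian complexity [10].

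### B. The cost of accuracy

Restricting the rotations to a grid and running the Viterbi algorithm solves (1) to accuracy $\epsilon$ at a cost polynomial in $1/\epsilon$ (Proposition 3). Our second result shows that this kind of dependence is necessary.

**Theorem 2:** Assume the exponential time hypothesis [11] and fix $d\ge 2$. There is $c>0$ such that no algorithm computes the optimal value of the instances in Theorem 1, to a given additive error $\epsilon$, in time $T^{O(1)}\epsilon^{-c}$.

### C. Notation

We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$ and use $\|\cdot\|$ for the Frobenius norm. The unit circle in $\mathbb C$ is $\mathbb T$, the imaginary unit is $\mathrm i$, and $[z]$ is the real $2\times2$ matrix of multiplication by $z$. For $B\ge2$, $O_B(t)$ denotes a quantity of modulus at most $B^Ct$, with $C$ an absolute constant. We use the constants

$$\tau=2+\sqrt3,\qquad \mu=\frac{99}{238},\qquad \beta=\frac{45}{1111\,\mu}.$$

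### D. Outline

Section II reduces everything to planar rotations. Section III encodes subset sum in a quartic problem on a path. Section IV simulates that problem with finitely many kinds of terms and proves Theorems 1 and 2. Section V treats approximation and random data. The error estimates for the simulation are in the appendix.

## II. REDUCTION TO PLANAR ROTATIONS

A *chain energy* is a function on $\mathbb T^{T+1}$ of the form

$$E(z)=c-2\sum_{t=1}^T\operatorname{Re}(\omega_t\bar z_{t-1}z_t)-2\sum_{t=0}^T\operatorname{Re}(\bar h_tz_t), \tag{2}$$

with *phases* $\omega_t\in\mathbb T$ and *fields* $h_t\in\mathbb C$. Put $\Omega_0=1$ and $\Omega_t=\omega_1\cdots\omega_t$.

**Lemma 1:** Given $d\ge2$ and $H>0$, there is an integer $\Lambda$ with the following property. Suppose all $|h_t|\le H$, and take $w_t=1$ and $A_t=\operatorname{diag}([\Omega_th_t],\Lambda I_{d-2})$. Then the optimal sequences of (1) are exactly

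$$R[t]=\operatorname{diag}([\Omega_tz_t],I_{d-2}) \tag{3}$$

with $z$ a minimizer of $E$. The optimal value is $c+(d-2)(T+\Lambda(T+1))-\min E$.

*Proof:* Since $\langle[z],[z']\rangle=2\operatorname{Re}(\bar zz')$, the objective at (3) is the stated constant minus $E(z)$. It remains to exclude other sequences when $d\ge3$.

Write $R=\begin{bmatrix}P&U\\V&D\end{bmatrix}\in SO(d)$ with $P$ of size $2\times2$, and let $\vartheta=\operatorname{tr}(I-D)$. Orthogonality gives

$$\|U\|^2+\|D-I\|^2=\|V\|^2+\|D-I\|^2=2\vartheta,\qquad P^TP=I-V^TV.$$

So $P$ is within $O(\vartheta)$ of an orthogonal matrix $\tilde P$, and $R$ is within $O(\sqrt\vartheta)$ of $\operatorname{diag}(\tilde P,I)$, with constants depending on $d$. For small $\vartheta$ this forces $\det\tilde P=1$. For $\vartheta$ bounded away from zero, the same estimates hold with $\tilde P=I$.

Replace each $R[t]$ by $\operatorname{diag}(\tilde P[t],I)$. Since $\langle D,D'\rangle\le d-2$ and $\langle U,U'\rangle+\langle V,V'\rangle\le2(\vartheta+\vartheta')$, each transition term decreases by at most $O(\vartheta_t+\vartheta_{t+1})$. Each observation term increases by at least $(\Lambda-O(H))\vartheta_t$. For large $\Lambda$ the objective strictly increases unless every $\vartheta_t$ is zero. ■

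## III. A QUARTIC PROBLEM ON A PATH

For $y\in\mathbb R^{N+1}$ and $s\in\{\pm1\}^N$ define

$$K(y,s)=\sum_{j=1}^N\big(\tau^{s_j/2}y_{j-1}-\tau^{-s_j/2}y_j\big)^2,$$

$$G(y,s)=K(y,s)+\sum_{j=0}^N\big(\beta\,10^{-4r_j}y_j^4+\alpha_jy_j^3\big). \tag{4}$$

The data are integers $r_j\ge0$ and numbers $\alpha_j\in\mathbb Q(\sqrt3)$ with $|\alpha_j|\le1/10$.

Each term of $K$ acts as a lever whose ratio can be set to $\tau$ or $1/\tau$. Two levers with opposite settings form a spring with two possible stiffnesses. We put the $i$th spring under a tension proportional to the $i$th integer of a subset sum instance, and prescribe the total extension.

A subset sum instance consists of positive integers $a_1,\dots,a_n$ with sum $M\ge2$, and an integer target $0\le a_0\le M$. A solution is a set of indices whose integers sum to $a_0$.

**Proposition 1:** From such an instance one can compute, in polynomial time, data for (4) with $N=2n$ and $10^{r_j}\le M^{O(1)}$, a number $c_0\in\mathbb Q(\sqrt3)$ with $|c_0|\le1$, and a rational $g$ with $M^{-O(1)}\le g\le1/10$, such that the following hold.

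(a) If the instance has a solution, then $G(y,s)+c_0\le g$ for some $(y,s)$ with $\max_j|y_j|\le4$.

(b) If $G(y,s)+c_0\le5g$, then $\{i:s_{2i-1}=-1\}$ is a solution.

*Proof:* Let $\eta$ be the largest power of $10^{-4}$ below $M^{-C_1}$, where $C_1$ is a sufficiently large absolute constant. The implied constants below do not depend on $C_1$. Put $g=\eta^{15/2}$ and

$$\xi=1+\eta^3\big(\tau^{-1}M+(\tau-\tau^{-1})a_0\big).$$

For $a\in[1,2]$ let

$$U_a(y)=\beta\big(y^4-\tfrac43ay^3+\tfrac13a^4\big)=\tfrac\beta3(y-a)^2(3y^2+2ay+a^2).$$

Then $U_a(y)\ge\frac{2\beta}9(y-a)^2$ and $|y|^3=O(1+U_a(y))$.

Let $W_i(y)=\beta y^4+\gamma_iy^3+\gamma_i'$, with $\gamma_i,\gamma_i'$ determined by $W_i(\tau^{\pm1})=\frac12a_i^2\tau^{\mp1}$. Its coefficients and its minimum are $O_M(1)$. Define the data and the constant term $c_0$ by requiring $G+c_0$ to equal

$$\begin{aligned}G_0={}&K+\eta\big(U_1(y_0)+U_\xi(y_{2n})\big)+\eta^2\sum_{i=1}^{n-1}U_1(y_{2i})\\&-\frac{\eta^3}3\sum_{i=1}^na_i(y_{2i}^3-y_{2i-2}^3)+\eta^6\sum_{i=1}^nW_i(y_{2i-1}).\end{aligned}$$

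This has the form (4), and $c_0$ and all $\alpha_j$ are $O_M(\eta)$.

Write $\sigma_i=s_{2i-1}$ and $D_i=y_{2i}-y_{2i-2}$. If $s_{2i}=-\sigma_i$, then terms $2i-1$ and $2i$ of $K$ sum to at least $\frac12\tau^{\sigma_i}D_i^2$, with equality when

$$y_{2i-1}=\tfrac12\tau^{\sigma_i}(y_{2i-2}+y_{2i}). \tag{5}$$

Suppose that, for all relevant $i$,

$$s_{2i}=-\sigma_i,\quad D_i=O_M(\eta^3),\quad y_{2i}=1+O_M(\eta^2),\quad y_{2i-1}=\tau^{\sigma_i}+O_M(\eta^2). \tag{6}$$

Then the last two sums in $G_0$ contribute $\sum_i(-\eta^3a_iD_i+\frac12\eta^6a_i^2\tau^{-\sigma_i})+O_M(\eta^8)$. Completing squares gives

$$\begin{aligned}G_0\ge{}&\frac12\sum_i\tau^{\sigma_i}(D_i-\eta^3a_i\tau^{-\sigma_i})^2+\eta\big(U_1(y_0)+U_\xi(y_{2n})\big)\\&+\eta^2\sum_{i=1}^{n-1}U_1(y_{2i})+O_M(\eta^8),\end{aligned} \tag{7}$$

with equality under (5).

For (a), set $\sigma_i=-1$ exactly on a solution and $s_{2i}=-\sigma_i$. Take $y_0=1$ and $D_i=\eta^3a_i\tau^{-\sigma_i}$, and impose (5). Then $y_{2n}=\xi$, each $y_{2i}$ is $1+O_M(\eta^3)$, and (6) holds. Hence $G_0=O_M(\eta^8)\le g$. Also $\max|y_j|\le 4$ because $\tau<4$.

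For (b), suppose $G_0\le5g\le\eta^6$. The bounds on $|y|^3$ and $W_i$ give

$$K+\tfrac12\eta^2\Big(U_\xi(y_{2n})+\sum_{i<n}U_1(y_{2i})\Big)=O_M(\eta^3).$$

Thus $y_{2i}=1+O_M(\sqrt\eta)$. Since $y_j=\tau^{s_j}y_{j-1}+O(\sqrt K)$, we must have $s_{2i}=-\sigma_i$.

It follows that $D_i$ and $y_{2i}^3-y_{2i-2}^3$ are $O(\sqrt K)$. The definition of $G_0$ now yields

$$K+\eta U_1(y_0)=O_M(\eta^3\sqrt K+\eta^6).$$

So $K=O_M(\eta^6)$ and $y_0=1+O_M(\eta^{5/2})$, which proves (6).

The $n+2$ numbers $D_i-\eta^3a_i\tau^{-\sigma_i}$, $y_0-1$ and $\xi-y_{2n}$ have sum

$$\eta^3(\tau-\tau^{-1})\Big(a_0-\sum_{i:\,\sigma_i=-1}a_i\Big).$$

If the integer in the last factor were nonzero, (7) and the Cauchy-Schwarz inequality would give $G_0\ge c_1\eta^7/n+O_M(\eta^8)$ for an absolute $c_1>0$. This exceeds $5g$, a contradiction. ■

## IV. SIMULATION BY A CHAIN OF ROTATIONS

We build a chain energy from two kinds of elements. For $z\in\mathbb T$ write $u=z-1$ and $x=\operatorname{Im}z$, and likewise with primes or subscripts. Note that $|u|^2=2-2\operatorname{Re}z$ is affine in $z$, and that $u=-\frac12|u|^2+\mathrm ix$.

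### A. Links

For $\omega\in\mathbb T$ with $\operatorname{Re}\omega\ge4/5$, a *link* is

$$L_\omega(z,z')=\operatorname{Re}\omega\,\big(10|u|^2+\tfrac1{10}|u'|^2\big)-2\operatorname{Re}(\omega\bar uu').$$

It is a chain energy on two sites, with phase $\omega$. Directly from the definition,

$$L_\omega\ge7|u|^2-|u'|^2, \tag{8}$$

$$L_\omega=\tfrac{\operatorname{Re}\omega}{10}|u'-10u|^2+\operatorname{Im}\omega\,\big(x|u'|^2-x'|u|^2\big), \tag{9}$$

$$|u'-10u|^2=(x'-10x)^2+\tfrac14\big(|u'|^2-10|u|^2\big)^2. \tag{10}$$

So a link multiplies a small angle by ten at no second-order cost. It incurs a quartic cost, and a cubic cost controlled by $\omega$.

### B. Switches

For $b,b'\in\mathbb T$ put $e=b-b'-\mathrm i$. A *switch* is

$$S(z,b,b',z')=|e|^2-2\operatorname{Re}\big(\overline{(b-\mathrm i/2)}\,u\big)+2\operatorname{Re}\big(\overline{(b'+\mathrm i/2)}\,u'\big)+2|u|^2+2|u'|^2.$$

It is a chain energy on four sites, with phases $1,1,-1$. The equation $e=0$ has two solutions, the *rest positions*

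$$(b,b')=\big(\tfrac12(s\sqrt3+\mathrm i),\ \tfrac12(s\sqrt3-\mathrm i)\big),\qquad s=\pm1.$$

In general, the *state* $s$ of a switch is the sign of $\operatorname{Re}b$, with zero counted as positive. Put $p=\operatorname{Im}b-\frac12$ and $p'=\operatorname{Im}b'+\frac12$, and define

$$S_s=\big(p-p'-\tfrac12(x+x')\big)^2+\tfrac13\big(p+p'-\tfrac32(x-x')\big)^2+\tfrac12\big(\tau^{s/2}x+\tau^{-s/2}x'\big)^2. \tag{11}$$

**Lemma 2:** A switch in state $s$ satisfies

$$S\ge\tfrac1{10}|e|^2-4|u|^2-4|u'|^2, \tag{12}$$

$$S=S_s+O(|e|^3+|u|^3+|u'|^3). \tag{13}$$

If $|e|$ is below a certain absolute constant, then $\operatorname{Re}b'$ has sign $s$. Whenever it has sign $s$, the pair $(b,b')$ is within $O(|p|+|p'|)$ of rest position $s$. Moreover $|p|,|p'|\le\frac32|e|$.

*Proof:* We have $|b-\mathrm i|^2=1-2p$ and $\big||b-\mathrm i|-1\big|\le|e|$, so $|p|\le\frac32|e|$. The same argument applies to $|b'+\mathrm i|^2=1+2p'$. Expanding the definition,

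$$S=|e|^2-2px+2p'x'+(2+\operatorname{Re}b)|u|^2+(2-\operatorname{Re}b')|u'|^2.$$

Now (12) follows from $3|e|t\le\frac9{10}|e|^2+\frac52t^2$ with $t=|u|+|u'|$.

Since $b,b'\in\mathbb T$,

$$|\operatorname{Re}b|=\tfrac{\sqrt3}2-\tfrac p{\sqrt3}+O(p^2),\qquad|\operatorname{Re}b'|=\tfrac{\sqrt3}2+\tfrac{p'}{\sqrt3}+O(p'^2).$$

This proves the claims about signs and rest positions.

It suffices to prove (13) for small $|e|$. Up to the stated error, $S$ is then

$$(p-p')^2+\tfrac13(p+p')^2-2px+2p'x'+\big(2+\tfrac{s\sqrt3}2\big)x^2+\big(2-\tfrac{s\sqrt3}2\big)x'^2.$$

This equals (11), because $\tau^{\pm1}=2\pm\sqrt3$. ■

### C. The construction

Fix, once and for all, a finite set $\mathcal D\subset\mathbb T\cap\mathbb Q(\mathrm i)$ of points with real part at least $4/5$. Choose it so that every number in $[-\frac12,\frac12]$ is within $10^{-7}$ of the imaginary part of one of them.

Take data for (4) and an even integer $\ell>\max_jr_j$, and put $\delta=10^{-\ell}$. For each $j$ we build a *ladder* of height $m_j=3\ell-r_j$. This is a path whose sites have levels

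$$0,1,\dots,m_j,\dots,1,0.$$

On each side, the sites of levels $k-1$ and $k$ are joined by *link $k$*, with the lower site as its first argument. For $1\le j\le N$, switch $j$ joins the last site of ladder $j-1$ to the first site of ladder $j$, using two new sites $b,b'$.

The height of a ladder sets its quartic coefficient. Its cubic coefficient is written in its phases, digit by digit. Put $\gamma=\frac9{100}(1-10^{-3})$, so that $|\mu\alpha_j/\gamma|<\frac12$. Greedy expansion gives $\nu_0,\dots,\nu_{\ell/2-1}\in\mathcal D$ with

$$\gamma\sum_i10^{-6i}\operatorname{Im}\nu_i=(-1)^j\mu\alpha_j+O(\delta^3). \tag{14}$$

On the ascending side of ladder $j$, give link $2\ell-2i-1$ the phase $\bar\nu_i$ and link $2\ell-2i$ the phase $\nu_i$. All other links have phase $1$.

Let $E$ be the sum of all links and switches. It is a chain energy with $T=O(N\ell)$. Each field is a sum of contributions from at most two elements, drawn from a fixed finite list. The link phases cancel in consecutive pairs, so each $\Omega_t$ is $\pm1$ or $\pm\bar\nu$ with $\nu\in\mathcal D$, and it is $\pm1$ at the sites of a switch. Therefore *all the numbers $\Omega_th_t$ lie in one finite subset of $\mathbb Q(\mathrm i)$, independent of the data and of $\ell$*. Lemma 1 turns this subset into the set $\mathcal A_d$.

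**Proposition 2:** Let $B\ge\max\{2,N,\max_j10^{r_j}\}$, and let $\delta\le B^{-C_2}$ for a sufficiently large absolute constant $C_2$.

(a) For every $(y,s)$ with $\max_j|y_j|\le4$, some configuration has $E=\mu\delta^{12}\big(G(y,s)+O_B(\delta^2)\big)$.

(b) Suppose a configuration has $E\le\delta^{12}$ and switch states $s$. Then every switch has $e=O_B(\delta^6)$, and $E\ge\mu\delta^{12}\big(G(y,s)+O_B(\delta^2)\big)$ for some $y$.

*Proof:* See the appendix. ■

### D. Proofs of the main results

*Proof of Theorem 1:* Apply Proposition 1 to a subset sum instance. Choose $\ell=O(\log M)$ large enough that Proposition 2 applies and its errors $O_B(\delta^2)$ are at most $g$. This gives, in polynomial time, an instance of (1) over $\mathcal A_d$ with $T=O(n\log M)$. Put

$$\epsilon=\mu\delta^{12}g\ge M^{-O(1)},\qquad\theta=\mu\delta^{12}(3g-c_0).$$

If the subset sum instance has a solution, parts (a) of the two propositions give $\min E\le\theta-\epsilon$. Conversely, $\theta+\epsilon\le\delta^{12}$, so by parts (b) the switch states of any configuration with $E\le\theta+\epsilon$ encode a solution. If there is no solution, then $\min E>\theta+\epsilon$. A rational threshold in this gap, together with Lemma 1, proves the first claim.

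For the second claim, suppose there is a solution. Every optimal sequence then has the form (3), and its switch states encode a solution. By Proposition 2(b) and Lemma 2, each $b$ is within $1^\circ$ of its rest position.

At the site $t$ of $b$, the first column of $R[t]$ is therefore within $31^\circ$ of $\Omega_ts$ times the first coordinate vector. Any rotation within $45^\circ$ of $R[t]$ has a $(1,1)$ entry of sign $\Omega_ts$. So we can read the states from an approximate sequence and test whether they encode a solution. This decides subset sum. ■

*Proof of Theorem 2:* The textbook reduction [12, Section 34.5] maps a 3SAT formula with $m$ clauses to a subset sum instance with $n=O(m)$ and $M=2^{O(m)}$. The construction above then has $T=O(m^2)$ and $1/\epsilon=2^{O(m)}$. Knowing its optimal value to within $\epsilon$ decides satisfiability.

An algorithm with running time $T^{O(1)}\epsilon^{-c}$ would thus solve 3SAT in time $m^{O(1)}2^{O(cm)}$. For small $c$ this contradicts the exponential time hypothesis, by the sparsification lemma [11]. ■

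## V. APPROXIMATION AND RANDOM DATA

We record two complementary facts, both proved by standard methods. Fix $d$, allow arbitrary data in (1), and put $\Gamma=\sum_tw_t+\sum_t\|A_t\|$.

**Proposition 3:** For $0<\epsilon\le\Gamma$, a sequence whose value is within $\epsilon$ of the optimum can be found in $O\big(T(\Gamma/\epsilon)^{d(d-1)/2}\big)$ arithmetic operations.

*Proof:* The gradient of the objective on $SO(d)^{T+1}$ vanishes at an optimum. Moving each rotation a distance at most $\varrho$ therefore loses $O(\Gamma\varrho^2)$. Take a $\varrho$-net of $SO(d)$ with $O(\varrho^{-d(d-1)/2})$ points, where $\varrho$ is a small multiple of $\sqrt{\epsilon/\Gamma}$. The Viterbi algorithm optimizes over this net, at a cost per time step quadratic in its size. ■

A nearly optimal sequence may be far from every optimal one. The next statement, a continuous form of the isolation arguments of smoothed analysis [13], shows that this is unlikely for noisy data.

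**Proposition 4:** Fix the $w_t$, and let the entries of the $A_t$ be independent Gaussians with arbitrary means and standard deviation $\varsigma$. Then the set of sequences within $\epsilon$ of the optimal value has expected Frobenius diameter at most $(T+1)d^2\sqrt{8\epsilon/\varsigma}$.

*Proof:* Fix one entry of the data, and let $\phi(a)$ be the optimal value after adding $a$ to it. Let $\Delta$ be the range of the corresponding entry of $R$ over the set in question. Evaluating the perturbed objectives at the two extremes gives

$$a\Delta\le\phi(a)+\phi(-a)-2\phi(0)+2\epsilon\qquad(a>0).$$

Since $\phi$ is $1$-Lipschitz, its Gaussian average has second derivative at most $1/\varsigma$. Hence $\mathbb E\Delta\le a/\varsigma+2\epsilon/a$. Take $a=\sqrt{2\epsilon\varsigma}$ and sum over the entries. ■

For the random instances of [1, Section V-A], the grid method therefore locates the optimum to any inverse-polynomial distance, in polynomial time, with high probability.

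## VI. CONCLUSION

Finding a most probable sequence of rotations is NP-hard, already in the plane and for one fixed model with finitely many observation values. Unless P = NP, the filtering problem has no exact convex reformulation that can be constructed and solved in time polynomial in $T$ and $\log(1/\epsilon)$. The tractability of linear costs on trees, established in [1], thus fails after adding one vertex to a path.

The hard instances rely on exact cancellations, a sufficiently large concentration $\kappa$, and more than one measured direction per step. We do not know the complexity when $\kappa$ is a small constant, or when the weights are constant and only one direction is measured per step.

## APPENDIX

### A. Proof of Proposition 2

On one side of a ladder of height $m$, index the sites by level. We use the telescoping identity

$$u_k=10^{k-m}u_m-\sum_{k<k'\le m}10^{k-k'}(u_{k'}-10u_{k'-1}), \tag{15}$$

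which also holds with $x$ in place of $u$.

*Step 1: The quadratic part.* Given switch states $s$, let

$$Q=\sum_{\text{links}}\tfrac{\operatorname{Re}\omega}{10}(x_k-10x_{k-1})^2+\sum_{j=1}^NS_{s_j}.$$

Regard all $x,p,p'$ as free real variables, except that the top of ladder $j$ is fixed at $x=10^{m_j}v_j$, where $v_j=(-1)^j\delta^6y_j$.

By the Cauchy-Schwarz inequality, a side of ladder $j$ with value $x_0$ at level zero has minimum $(x_0-v_j)^2/\rho$, where

$$\rho=\sum_{k=1}^{m_j}\frac{10^{1-2k}}{\operatorname{Re}\omega_k}=\frac{10}{99}+O(\delta^2).$$

Here we used that the phase $\omega_k$ of link $k$ is $1$ for $k\le\ell$.

The two outermost sides can be made to contribute zero, and so can the first two squares in (11). Switch $j$ and its two adjacent sides, with constants $\rho$ and $\rho'$, then have minimum

$$\frac{(\tau^{s_j/2}v_{j-1}+\tau^{-s_j/2}v_j)^2}{2+\tau^{s_j}\rho+\tau^{-s_j}\rho'}.$$

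Since $\tau+\tau^{-1}=4$, the denominator is $1/\mu+O(\delta^2)$. Therefore

$$\min Q=\mu\delta^{12}\big(1+O(\delta^2)\big)K(y,s). \tag{16}$$

*Step 2: The higher-order terms.* Suppose a configuration satisfies

$$v_j=O_B(\delta^6),\qquad u_k=\mathrm i\,10^kv_j+O_B(\delta^6),\qquad e=O_B(\delta^6) \tag{17}$$

on both sides of every ladder $j$ and at every switch. Then $|u_k|^2=10^{2k}v_j^2+O_B(10^k\delta^{12})$.

By (9) and (10), the quartic term of link $k$ is

$$\tfrac{81}{4000}\operatorname{Re}\omega_k\,10^{4k}v_j^4+O_B(10^{3k}\delta^{24}).$$

We have $k\le3\ell$, and $\omega_k=1$ for $k>2\ell$. Summing over both sides of the ladder gives

$$\tfrac{45}{1111}10^{4m_j}v_j^4+O_B(\delta^{15})=\mu\delta^{12}\beta\,10^{-4r_j}y_j^4+O_B(\delta^{15}).$$

The cubic term of link $k$ vanishes for $k>2\ell$. Otherwise it is

$$\tfrac9{100}\operatorname{Im}\omega_k\,10^{3k}v_j^3+O_B(10^{2k}\delta^{18}).$$

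By (14), these terms sum to $\mu\delta^{12}\alpha_jy_j^3+O_B(\delta^{14})$. The remainders in (13) are $O_B(\delta^{18})$. So (17) implies

$$E=Q+\mu\delta^{12}\big(G(y,s)-K(y,s)\big)+O_B(\delta^{14}). \tag{18}$$

*Step 3: Part (a).* Take a minimizer of $Q$ from Step 1. By (16), each square in $Q$ is $O_B(\delta^{12})$. Then (15) gives $x_k=10^kv_j+O_B(\delta^6)$, and (11) gives $p,p'=O_B(\delta^6)$. In particular, every $x_k$ is $O_B(\delta^3)$.

Choose points of $\mathbb T$ with these values of $x,p,p'$. Take their real parts to be positive on the ladders and of sign $s_j$ inside switch $j$. Then $\operatorname{Re}u_k=O_B(\delta^6)$, and $e=O_B(\delta^6)$ by Lemma 2. So (17) holds, and (16) and (18) prove (a).

*Step 4: Part (b).* We show that $E\le\delta^{12}$ forces (17). Let $Y$ be the largest value of $|u|$ at the top of a ladder, and define $Z\ge0$ by

$$Z^2=\sum_{\text{sites of level}\,\le\,2\ell}|u|^2+\sum_{\text{switches}}|e|^2.$$

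Consider one side of ladder $j$. By (8), links $1,\dots,2\ell$ sum to at least

$$7|u_0|^2+6\sum_{0<k<2\ell}|u_k|^2-|u_{2\ell}|^2.$$

The remaining links have phase $1$; call their sum $\Sigma$. By (15) and the Cauchy-Schwarz inequality,

$$2|u_{2\ell}|^2\le4\cdot10^{2r_j}\delta^2Y^2+\tfrac{40}{99}\Sigma.$$

The whole side therefore contributes at least $7|u_0|^2+\sum_{0<k\le2\ell}|u_k|^2-4B^2\delta^2Y^2$. Each site of level zero belongs to at most one switch. Adding (12), we obtain $Z^2/10\le E+O_B(\delta^2Y^2)$, and hence

$$Z=O_B(\delta^6+\delta Y). \tag{19}$$

Next let

$$E_+=\sum_{\text{links}}\tfrac{\operatorname{Re}\omega}{10}|u_k-10u_{k-1}|^2+\sum_jS_{s_j},$$

a sum of nonnegative terms. The cubic terms in (9) and the remainders in (13) involve only quantities counted in $Z$. So $E_+\le\delta^{12}+O(Z^3)$.

For any $z,z'\in\mathbb T$ we have $|z'+9|^2=100-9|u'|^2$, and thus

$$|u'-10u|=|z'+9-10z|\ge10-|z'+9|\ge\tfrac9{20}|u'|^2.$$

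Applying this at the top of each ladder and using (19),

$$Y^4=O(E_+)=O_B(\delta^{12}+\delta^3Y^3).$$

Consequently

$$Y=O_B(\delta^3),\qquad Z=O_B(\delta^4),\qquad E_+=O_B(\delta^{12}).$$

Define $v_j=10^{-m_j}x_{m_j}$ from the top of ladder $j$, and $y_j=(-1)^j\delta^{-6}v_j$. Then $v_j=O_B(\delta^6)$. Both $\operatorname{Re}u_{m_j}$ and all the differences $u_k-10u_{k-1}$ are $O_B(\delta^6)$. So (15) gives the second condition in (17).

In particular, $x=O_B(\delta^6)$ at level zero. Since $S_{s_j}\le E_+$, formula (11) gives $p,p'=O_B(\delta^6)$. As $|e|\le Z$ is small, Lemma 2 gives $e=O_B(\delta^6)$.

Thus (17) holds. Bounding $Q$ from below by (16) in (18) proves (b). ■
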